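\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{Differentiability of excessive functions of one-dimensional Hunt processes and the principle of smooth fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salminen and Ta related the differentiability of an excessive function of a one-dimensional diffusion to the atoms of its representing measure and of the speed measure. We drop the continuity of the paths and obtain conditions which are both necessary and sufficient. Consider an arbitrary Hunt process on an interval, $\alpha>0$, and a continuous strictly increasing function $F$. All $\alpha$-excessive functions other than $+\infty$ have finite one-sided $F$-derivatives everywhere if and only if, for every $z$, the function $x\mapsto\E_x(e^{-\alpha\tau_z})$ has such derivatives at $z$ and $x\mapsto\E_z(e^{-\alpha\tau_x})$ is Lipschitz with respect to $F$ at $z$.

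When these hitting transforms are continuous, we also determine when differentiability is equivalent to the absence of an atom. At an interior point where, in addition, $1-\E_z(e^{-\alpha\tau_x})=O(1-\E_x(e^{-\alpha\tau_z}))$, we construct a local scale and compute the jump of the derivative. Smooth fit in this scale holds for all rewards differentiable in it exactly when the process does not spend time at the point, jump from it, or get killed at it. The examples are L\'evy processes and a class of uniformly elliptic jump diffusions with bounded measurable coefficients.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a Hunt process on a non-degenerate interval $I\subseteq\R$. Thus $X$ is a strong Markov process which is right continuous and quasi-left continuous, see Blumenthal and Getoor \cite{BG}. We write $\PP_x$ and $\E_x$ for its law and expectation when $X_0=x$. From its life time $\zeta$ on, the process stays in a cemetery state, at which all functions vanish. Fix $\alpha>0$. A universally measurable $u:I\to[0,\infty]$ is \emph{$\alpha$-excessive} if
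\[
\E_x\big(e^{-\alpha t}u(X_t)\big)\le u(x)\quad (t>0),\qquad
\lim_{t\downarrow0}\E_x\big(e^{-\alpha t}u(X_t)\big)=u(x)
\]
for all $x\in I$. Below, ``excessive'' means $\alpha$-excessive and not identically infinite. In particular, the term covers the finite $0$-excessive functions.

The motivation for studying the derivatives of these functions comes from optimal stopping. For a continuous reward $g\ge0$, the value function
\begin{equation}\label{osp}
V(x):=\sup_\tau\E_x\big(e^{-\alpha\tau}g(X_\tau);\ \tau<\zeta\big),
\end{equation}
with the supremum over stopping times, is the least $\alpha$-excessive majorant of $g$, see Shiryaev \cite[Chapter 3]{Sh}. The principle of smooth fit asserts that $V$ and $g$ have the same derivative where they meet.

For diffusions these matters are well understood. Salminen \cite{S} studied derivatives with respect to the scale function. Salminen and Ta \cite[Theorem 3.1]{ST} treated any increasing continuous $F$, assuming that the fundamental solutions $\psi_\alpha$ and $\varphi_\alpha$ are $F$-differentiable at the point $z$ in question. They showed that every excessive $u$ then has one-sided $F$-derivatives at $z$, whose difference is a multiple of the atom $\sigma_u(\{z\})$ of the Riesz measure. With $S$ the scale function and $m$ the speed measure, they also proved \cite[Theorem 3.4]{ST} that
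\begin{equation}\label{ST}
\frac{d^-u}{dS}(z)-\frac{d^+u}{dS}(z)=\sigma_u(\{z\})-\alpha\,m(\{z\})\,u(z).
\end{equation}
We refer also to Dayanik and Karatzas \cite{DK}, Peskir \cite{P}, Samee \cite{Sa}, Lamberton and Zervos \cite{LZ} and Crocce and Mordecki \cite{CM}, and to Lempa, Mordecki and Salminen \cite{LMS} for an extension to diffusion spiders. These papers rely on the continuity of the paths, which yields a product form for the Green kernel and a concavity property of excessive functions.

Neither is available when there are jumps. The Riesz representation was applied to optimal stopping of Hunt processes by Mordecki and Salminen \cite{MS}. Smooth fit has been proved under structural assumptions: see Alili and Kyprianou \cite{AK} for the perpetual put in L\'evy models, Bayraktar and Xing \cite{BX} for jump diffusions, and De Angelis and Peskir \cite{DP} for processes with a differentiable flow. Closer to our method are results on boundary limits of ratios. Yano \cite{Y} obtained such limits at a point for a class of symmetric L\'evy processes without Gaussian part. Juszczyszyn and Kwa\'snicki \cite{JK} and Kim, Song and Vondra\v cek \cite{KSV} obtained them for harmonic functions in general open sets, assuming duality and estimates for a jump density. We assume nothing about a generator, a jump kernel or a dual process.

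In the next section we define the atom of an excessive function directly from the hitting times, and prove an inequality which takes the place of the explicit Green kernel.

The third section contains the main results. Theorem \ref{main} characterizes, among all Hunt processes on $I$, those whose excessive functions have finite one-sided $F$-derivatives. Such processes satisfy a regularity condition (R). Under (R), Theorem \ref{atom} gives the exact condition for differentiability to be governed by the atom. Theorem \ref{jump} extends \eqref{ST} to the points which we call balanced; a new term appears, caused by the jumps from $z$. The idea behind Theorem \ref{main} is that a suitable difference quotient can have only finitely many cluster values, while on an interval its one-sided cluster set is connected.

In the fourth section we deduce a smooth fit theorem, with a converse at balanced points, and treat jump diffusions and L\'evy processes.

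\section{Hitting kernel and Riesz atoms}

For $A\subseteq I$ let $\tau_A:=\inf\{t\ge0:X_t\in A\}$ and $\tau_y:=\tau_{\{y\}}$. Put
\[
H_Af(x):=\E_x\big(e^{-\alpha\tau_A}f(X_{\tau_A});\ \tau_A<\infty\big),\qquad
K_y(x):=K(x,y):=\E_x(e^{-\alpha\tau_y}).
\]
Topological notions are relative to $I$. We use the following standard facts from \cite[Chapter II]{BG}. If $u$ is excessive, then $H_Au\le u$. Minima and convergent sums of excessive functions are excessive, and so is $H_O1$ for open $O$. The strong Markov property gives $H_BH_A=H_A$ for closed $A\subseteq B$. It follows that $H_BK_y=K_y$ if $B$ is closed and $y\in B$. We also have
\begin{equation}\label{harnack}
K(x,y)\ge K(x,x')K(x',y),\qquad u(x)\ge K(x,y)u(y)
\end{equation}
for excessive $u$. The counterpart of the regularity of a diffusion is the condition
\begin{equation}\tag{R}
\lim_{x\to y}K(x,y)=\lim_{x\to y}K(y,x)=1\qquad\text{for all }y\in I.
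\end{equation}
\emph{We assume} (R) \emph{throughout this section.}

\begin{proposition}\label{cont}
The kernel $K$ is strictly positive, each $K_y$ is excessive, and all excessive functions are finite and continuous.
\end{proposition}
\begin{proof}
Let $f$ be $K_y$ or an excessive function. By \eqref{harnack},
\[
K(x',x)f(x)\le f(x')\le f(x)/K(x,x')
\]
for $x'$ near $x$. Hence the sets $\{f=0\}$ and $\{f=\infty\}$ are both open and closed, and $f$ is continuous. As $I$ is connected, $f$ is finite and $K_y>0$. The Markov property gives $\E_x(e^{-\alpha t}K_y(X_t))\le K_y(x)$. For a continuous non-negative function satisfying this inequality, the limit condition follows from Fatou's lemma.
\end{proof}

The next lemma is a version of Dynkin's criterion \cite[Chapter XII]{D}.

\begin{lemma}\label{dynkin}
Let $f\ge0$ be continuous, with $H_Bf\le f$ for all finite $B$. Then $H_Bf=\sum_{y\in B}c_yK_y$ with $c_y\ge0$. If finite sets $B_n$ increase to a dense set, then $H_{B_n}f\to f$ pointwise. Moreover, $f$ is excessive.
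\end{lemma}
\begin{proof}
For $y\in B$, the functional $h\mapsto h(y)-H_{B\setminus\{y\}}h(y)$ depends only on $h|_B$. It vanishes at $K_{y'}$ for $y'\in B\setminus\{y\}$, is positive at $K_y$, and is non-negative at $f$. Thus the functions $K_y|_B$ form a basis of $\R^B$, in which $f|_B$ has non-negative coordinates. Applying $H_B$ gives the first claim. The second follows from $f(x)\ge H_Bf(x)\ge K(x,y)f(y)$, $y\in B$. The last follows from Fatou's lemma and the continuity of $f$.
\end{proof}

Fix $z\in I$ and put
\[
v(x):=1-K(x,z),\qquad \rho(x):=1-K(x,z)K(z,x).
\]
The quantity $\rho$ is familiar from the theory of local times, see \cite[Section V.3]{BG}. Both functions are positive off $z$, and
\begin{equation}\label{vrho}
\max\{v(x),\,1-K(z,x)\}\le\rho(x)\le v(x)+1-K(z,x).
\end{equation}
We define the \emph{atom} at $z$ of an excessive function $u$ by
\[
a(u)=a_z(u):=\sup\{c\ge0:\ u-cK_z\text{ is excessive}\}.
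\]

\begin{remark}
Suppose that there is a continuous Green kernel $G_\alpha$ and a unique Riesz representation $u=\int G_\alpha(\cdot,y)\sigma_u(dy)+h$ with $h$ harmonic, as for regular diffusions. Then $K_z=G_\alpha(\cdot,z)/G_\alpha(z,z)$, and the uniqueness gives
\[
a_z(u)=G_\alpha(z,z)\,\sigma_u(\{z\}).
\]
Our proofs do not use such a representation.
\end{remark}

Let $\cA$ be the family of closed sets not containing $z$, directed by inclusion. The sets $\{y\in I:|y-z|\ge1/n\}$ are cofinal in it. For $A\in\cA$ we have $\tau_A>0$ $\PP_z$-a.s., so $d_A:=1-H_AK_z(z)>0$. Define a finite measure $q_A$ on $A$ and a functional $\ell_A$ by
\[
q_A(f):=\frac{H_Af(z)}{d_A},\qquad \ell_A(u):=\frac{u(z)-H_Au(z)}{d_A}.
\]
The latter is the quotient in Dynkin's characteristic operator, differently normalized.

\begin{proposition}\label{limit}
If $u$ is excessive, then $\ell_A(u)$ decreases to $a(u)$ along $\cA$, and $u-a(u)K_z$ is excessive. Consequently, $a$ is additive and positively homogeneous, $a(u)\le u(z)$, $a(K_z)=1$, and $a(K_y)=0$ for $y\ne z$.
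\end{proposition}
\begin{proof}
Let $c\ge0$, $f:=u-cK_z$ and $A\in\cA$. Put
\[
\delta:=f(z)-H_Af(z)=d_A(\ell_A(u)-c),\qquad
\vartheta(x):=\E_x(e^{-\alpha\tau_z};\ \tau_z<\tau_A).
\]
Since $H_{A\cup\{z\}}K_z=K_z$, the strong Markov property at $\tau_z$ yields
\begin{equation}\label{delta}
f\ge H_{A\cup\{z\}}f=H_Af+\delta\vartheta .
\end{equation}
First let $A\subseteq B\in\cA$ and $c=\ell_B(u)$. Then $f(z)=H_Bf(z)$, whence
\[
\delta=H_B(f-H_Af)(z)\ge\delta\,H_B\vartheta(z).
\]
As $H_B\vartheta(z)\le1-d_B<1$, we get $\delta\ge0$, that is, $\ell_A(u)\ge\ell_B(u)$.

Next let $c=\inf_A\ell_A(u)$. Then $\delta\ge0$ for all $A\in\cA$, and \eqref{delta} gives $f\ge H_Bf$ for every closed $B$, whether or not $z\in B$. The choice $B=\emptyset$ shows that $f\ge0$. By Lemma \ref{dynkin}, $f$ is excessive. Conversely, if $u-cK_z$ is excessive, then $\delta\ge0$, so $c\le\ell_A(u)$ for all $A$.
\end{proof}

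The sojourn at $z$, the killing at $z$ and the jumps from $z$ are measured by
\begin{gather*}
m_z:=\E_z\int_0^\infty e^{-\alpha t}\one_{\{X_t=z\}}\,dt,\qquad
k_z:=\E_z\big(e^{-\alpha\zeta};\ \zeta<\infty,\ X_{\zeta-}=z\big),\\
J(dy)=J_z(dy):=\E_z\sum_{0<t<\zeta}e^{-\alpha t}\one_{\{X_{t-}=z,\ X_t\in dy\}},\qquad y\in I\setminus\{z\}.
\end{gather*}
We call $z$ \emph{ordinary} if $m_z=k_z=0$ and $J_z=0$. All but countably many points are ordinary. Indeed, fix $x_0$ and enumerate the jump times of $X$, including a jump to the cemetery, as $T_1,T_2,\dots$. Since $K(x_0,z)>0$, a point which is not ordinary is an atom, under $\PP_{x_0}$, of the discounted occupation measure or of the law of some $X_{T_j-}$.

\begin{lemma}\label{qJ}
{\rm(i)} If $A\subseteq B$ belong to $\cA$, then $J\le q_B\le q_A$ on $A$. If $f\ge0$ and $q_A(f)<\infty$, then $q_B(f\one_A)$ decreases to $J(f\one_A)$ as $B$ increases.

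{\rm(ii)} $a(1)=\alpha m_z+k_z$.
\end{lemma}
\begin{proof}
We first note that, almost surely, every time $t$ with $X_{t-}=z\ne X_t$ is a limit from the left of visits to $z$. Indeed, for rational $r<t$, the first times after $r$ at which $|X-z|\le1/j$ increase to some $T\le t$. Quasi-left continuity gives $X_T=z$, and so $T\in[r,t)$.

(i) Start the process at $z$. Let $\eta_0=0$, let $\xi_k$ be the first visit to $A$ after $\eta_{k-1}$, and let $\eta_k$ be the first visit to $z$ after $\xi_k$. Then $\E_z(e^{-\alpha\eta_k})=(1-d_A)^k$. Hence $\eta_k\to\infty$ a.s., and
\[
q_A(f)=\E_z\sum_{t\in M_A}e^{-\alpha t}f(X_t),
\]
where $M_A$ is the set of finite $\xi_k$. A time $t$ belongs to $M_A$ if and only if $X_t\in A$ and there is $s<t$ such that $X_s=z$ and $A$ is not visited during $[s,t)$. Therefore the sets $\{t\in M_B:X_t\in A\}$ decrease as $B\supseteq A$ increases. By the first paragraph their intersection is a.s. $\{t:X_{t-}=z,\ X_t\in A\}$. Now use dominated convergence along a cofinal sequence.

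(ii) We have
\[
1-H_A1(z)=\alpha\,\E_z\int_0^{\tau_A\wedge\zeta}e^{-\alpha t}\,dt+\E_z(e^{-\alpha\zeta};\ \zeta<\tau_A).
\]
Summing over the cycles which begin at the times $\eta_{k-1}$ gives
\[
\ell_A(1)=\alpha\,\E_z\int_{O_A}e^{-\alpha t}\,dt+\E_z(e^{-\alpha\zeta};\ E_A).
\]
Here $O_A$ is the set of $t<\zeta$ for which there is $s\le t$ with $X_s=z$ and no visit to $A$ during $[s,t]$. The event $E_A$ is that $\zeta<\infty$ and there is $s<\zeta$ with $X_s=z$ and no visit to $A$ during $[s,\zeta)$. Along $\cA$, these decrease a.s. to $\{t:X_t=z\}$ and $\{\zeta<\infty,\ X_{\zeta-}=z\}$, respectively.
\end{proof}

For excessive $u$ put $u^\circ:=u-u(z)K_z\ge0$, and let $\cW$ be the convex cone of all such functions. It contains $v=1^\circ$. It is closed under minima, because for $c\ge u_1(z)\vee u_2(z)$ the functions $u_i^\circ+cK_z$ are excessive and
\[
u_1^\circ\wedge u_2^\circ=\big((u_1^\circ+cK_z)\wedge(u_2^\circ+cK_z)\big)^\circ .
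\]
Hence $\cV:=\cW-\cW$ is a vector lattice of continuous functions vanishing at $z$. For every excessive $u$ it contains
\begin{equation}\label{split}
u-u(z)=u^\circ-u(z)\,v .
\end{equation}
The definitions give $q_A(u^\circ)=u(z)-\ell_A(u)$. By Proposition \ref{limit}, the limit $\Lambda(\phi):=\lim_{A}q_A(\phi)$ thus defines a positive linear functional on $\cV$, and
\begin{equation}\label{Lambda}
\Lambda(u^\circ)=\sup_{A\in\cA}q_A(u^\circ)=u(z)-a(u).
\end{equation}
In particular, $\Lambda(v)\le1$. Lemma \ref{qJ} gives $J\le\Lambda$ on $\cW$, so $\cV\subseteq L^1(J)$. Put
\[
\Lambda_0:=\Lambda-J,\qquad \|f\|_z:=\limsup_{x\to z}\frac{|f(x)-f(z)|}{\rho(x)} .
\]
The following inequality is our main tool.

\begin{proposition}\label{key}
For every $\phi\in\cV$,
\begin{equation}\label{keyineq}
\|\phi\|_z\le\Lambda_0(|\phi|)\le\Lambda(|\phi|).
\end{equation}
In particular, $\Lambda_0$ is positive. If $\phi$ vanishes near $z$, then $\Lambda_0(\phi)=0$.
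\end{proposition}
\begin{proof}
We may assume that $\phi\ge0$. The last claim follows from Lemma \ref{qJ}(i), and the second inequality in \eqref{keyineq} is trivial.

Given $\varepsilon>0$, choose $A\in\cA$ so that $J(\phi\one_A)\ge J(\phi)-\varepsilon$, and $q_B(\phi)\le\Lambda(\phi)+\varepsilon$ whenever $A\subseteq B\in\cA$. Let $x\notin A\cup\{z\}$ and $B:=A\cup\{x\}$. Since $q_B\ge J$ on $A$,
\begin{equation}\label{upper}
\phi(x)\,q_B(\{x\})\le\Lambda_0(\phi)+2\varepsilon .
\end{equation}
It remains to bound $q_B(\{x\})$ from below. By \eqref{harnack}, for all $y$,
\[
K_x^\circ(y)=K(y,x)-K(z,x)K(y,z)\le K(y,x)\rho(x)\le\rho(x).
\]
Moreover, $\ell_B(K_x)=0$, because $x\in B$. Consequently,
\[
K(z,x)=q_B(K_x^\circ)\le\rho(x)\,q_B(B)\le\rho(x)\big(q_B(\{x\})+q_A(A)\big).
\]
As $x\to z$ we have $K(z,x)\to1$ and $\rho(x)\to0$, so $\liminf\rho(x)q_B(\{x\})\ge1$. Together with \eqref{upper}, this proves \eqref{keyineq}.
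\end{proof}

\begin{corollary}\label{approx}
{\rm(i)} For $\phi\in\cV$ and $\varepsilon>0$ there is $n$ such that $|\phi|\le nv+\varepsilon\rho$ near $z$.

{\rm(ii)} If $u_n$ and $u$ are excessive, $u_n\to u$ pointwise and $a(u)=0$, then $\|u_n-u\|_z\to0$.
\end{corollary}
\begin{proof}
We use Scheff\'e's argument. Let $w_n,w\in\cW$ satisfy $w_n\to w$ pointwise and $\limsup\Lambda(w_n)\le\Lambda(w)$. By \eqref{Lambda} and Fatou's lemma, $\liminf\Lambda(w_n\wedge w)\ge\Lambda(w)$. Hence
\begin{equation}\label{scheffe}
\|w_n-w\|_z\le\Lambda(|w_n-w|)=\Lambda(w_n)+\Lambda(w)-2\Lambda(w_n\wedge w)\to0 .
\end{equation}
For (i), take $w\in\cW$ with $|\phi|\le w$, and $w_n=w\wedge nv$. For (ii), take $w_n=u_n^\circ$ and $w=u^\circ$. Then $\Lambda(w_n)\le u_n(z)\to u(z)=\Lambda(w)$, and by \eqref{split},
\[
\|u_n-u\|_z\le\|w_n-w\|_z+|u_n(z)-u(z)|\to0 .\qedhere
\]
\end{proof}

\section{Differentiability}

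A \emph{gauge at $z$} is a continuous function $F$ on $I$ such that $F(x)-F(z)$ has the sign of $x-z$. A continuous strictly increasing function is a gauge at every point. The one-sided $F$-derivatives are
\[
\frac{d^+u}{dF}(z):=\lim_{x\downarrow z}\frac{u(x)-u(z)}{F(x)-F(z)},\qquad
\frac{d^-u}{dF}(z):=\lim_{x\uparrow z}\frac{u(x)-u(z)}{F(x)-F(z)} .
\]
At an end point of $I$ only one of them is considered. At an interior point, $u$ is \emph{$F$-differentiable} if both are finite and they agree. We begin with a ratio limit theorem.

\begin{proposition}\label{ratio}
Assume {\rm(R)}, and suppose that $c:=\liminf_{x\downarrow z}v(x)/\rho(x)>0$. Then $\phi(x)/v(x)$ has a finite limit as $x\downarrow z$, for every $\phi\in\cV$. The same holds with $x\uparrow z$ in both places.
\end{proposition}
\begin{proof}
The function $f:=\phi/v$ is continuous off $z$. By \eqref{keyineq} it stays bounded as $x\downarrow z$. Suppose that it has no limit. Choose an integer $N>1/c$ and distinct numbers $b_1,\dots,b_N$ strictly between its lower and upper limits. Let $\varepsilon>0$ be so small that the intervals $(b_i-\varepsilon,b_i+\varepsilon)$ are disjoint, and put
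\[
\phi_i:=\big(\varepsilon v-|\phi-b_iv|\big)^+\in\cV .
\]
At most one of these functions is non-zero at any given point, so $\sum_i\phi_i\le\varepsilon v$. By the intermediate value theorem, $f=b_i$ along some sequence decreasing to $z$. There $\phi_i=\varepsilon v$, whence $\|\phi_i\|_z\ge\varepsilon c$. Now \eqref{keyineq} gives
\[
N\varepsilon c\le\sum_i\Lambda(\phi_i)\le\varepsilon\Lambda(v)\le\varepsilon,
\]
a contradiction.
\end{proof}

The two one-sided limits may differ, see \cite[Example 3.14]{JK}. We can now prove the basic result. Its first assertion does not presuppose (R).

\begin{thm}\label{main}
Let $X$ be a Hunt process on $I$, and let $F$ be continuous and strictly increasing. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Every excessive function is finite and has finite one-sided $F$-derivatives at every $z\in I$.
\item[\rm(ii)] For every $z\in I$, the function $K_z$ has finite one-sided $F$-derivatives at $z$, and
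\[
1-K(z,x)=O(|F(x)-F(z)|)\qquad\text{as }x\to z .
\]
\end{itemize}
Either condition implies {\rm(R)}.

If {\rm(R)} is assumed, the equivalence holds separately for each point $z$ and each side of $z$, and $F$ may be any gauge at $z$. If the conditions hold on one side and the derivative of $K_z$ on that side is zero, then so is that of every excessive function.
\end{thm}
\begin{proof}
We treat the right side of a point $z$; the left side is symmetric. Normalize $F(z)=0$.

Assume (i). We claim that there are $C,\delta>0$ such that
\begin{equation}\label{ubp}
|u(x)-u(z)|\le CF(x),\qquad z<x<z+\delta,
\end{equation}
for all excessive $u\le1$. Otherwise there are excessive $u_n\le1$ and $x_n\downarrow z$ with $|u_n(x_n)-u_n(z)|>nF(x_n)$. The bounded linear functionals
\[
(c_j)\mapsto\sum_jc_j\,\frac{u_j(x_n)-u_j(z)}{F(x_n)}
\]
on the space of absolutely summable sequences then have norms exceeding $n$. They are pointwise bounded by (i), because $\sum_jc_j^+u_j$ and $\sum_jc_j^-u_j$ are excessive. This contradicts the uniform boundedness principle.

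Let $y\in I$ and $O_j:=I\cap(y-1/j,y+1/j)$. Quasi-left continuity gives $\tau_{O_j}\uparrow\tau_y$ a.s., so the excessive functions $H_{O_j}1$ converge to $K_y$. Thus \eqref{ubp} holds for every $K_y$. The choices $y=x$ and $y=z$ yield
\[
1-K(z,x)\le CF(x),\qquad 1-K(x,z)\le CF(x).
\]
If (i) holds at all points and on both sides, (R) follows. Under (R) the function $K_z$ is excessive, and so it has a finite right derivative at $z$. This proves (ii).

Conversely, (ii) at all points clearly implies (R). Assume (R), and (ii) on the right of $z$. Then $\kappa:=\lim_{x\downarrow z}v(x)/F(x)$ is finite, and $\rho=O(F)$ by \eqref{vrho}. Let $u$ be excessive and $\phi:=u-u(z)\in\cV$. If $\kappa>0$, then $\rho=O(v)$, and Proposition \ref{ratio} shows that $\phi/F=(\phi/v)(v/F)$ has a finite limit. If $\kappa=0$, Corollary \ref{approx}(i) gives $\limsup|\phi|/F\le\varepsilon\limsup\rho/F$ for every $\varepsilon>0$, so $\phi/F\to0$.
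\end{proof}

Next we determine when the atom is the only obstruction to differentiability.

\begin{thm}\label{atom}
Assume {\rm(R)}, and let $F$ be a gauge at an interior point $z$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Every excessive $u$ with $a_z(u)=0$ is $F$-differentiable at $z$.
\item[\rm(b)] Every $K_y$ with $y\ne z$ is $F$-differentiable at $z$, and $\rho(x)=O(|F(x)-F(z)|)$ as $x\to z$.
\end{itemize}
Suppose that they hold. If $K_z$ is $F$-differentiable at $z$, then so are all excessive functions. Otherwise, an excessive $u$ is $F$-differentiable at $z$ if and only if $a_z(u)=0$. If $K_z$ has finite one-sided $F$-derivatives at $z$, then for every excessive $u$,
\begin{equation}\label{angle}
\frac{d^-u}{dF}(z)-\frac{d^+u}{dF}(z)=a_z(u)\Big(\frac{d^-K_z}{dF}(z)-\frac{d^+K_z}{dF}(z)\Big)\ge0 .
\end{equation}
\end{thm}
\begin{proof}
Assume (a). The first part of (b) holds since $a(K_y)=0$ for $y\ne z$. If $y_j\ne z$, $c_j\ge0$ and $\sum c_j<\infty$, then Proposition \ref{limit} gives $a(\sum_jc_jK_{y_j})\le\sum_{j>n}c_j$ for all $n$, so this atom is zero. The proof of \eqref{ubp} therefore applies to the family $\{K_y:y\ne z\}$. It gives
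\[
|K(x,y)-K(z,y)|\le C|F(x)-F(z)|
\]
for $x$ near $z$ and all $y\ne z$. By \eqref{harnack} and (R), $K$ is continuous also in its second variable. Taking first $y=x$ and then $y\to z$, we obtain the bound for $\rho$ from \eqref{vrho}.

Assume (b), and let $a(u)=0$. Let finite sets $B_n\not\ni z$ increase to a dense set. By Lemma \ref{dynkin}, the functions $u_n:=H_{B_n}u$ are excessive, are $F$-differentiable at $z$, and converge to $u$. As $x\to z$, the upper and lower limits of $(u(x)-u(z))/(F(x)-F(z))$ lie within $C\|u_n-u\|_z$ of $(du_n/dF)(z)$. By Corollary \ref{approx}(ii), they are finite and equal.

The remaining claims follow from the decomposition
\begin{equation}\label{decomp}
u=\big(u-a(u)K_z\big)+a(u)K_z,
\end{equation}
whose first term is excessive and has no atom at $z$, and from the fact that $K_z$ is maximal at $z$.
\end{proof}

\begin{remark}
For a regular diffusion, $K(x,y)$ equals $\psi_\alpha(x)/\psi_\alpha(y)$ if $x\le y$ and $\varphi_\alpha(x)/\varphi_\alpha(y)$ if $x\ge y$. Thus (b) says exactly that $\psi_\alpha$ and $\varphi_\alpha$ are $F$-differentiable at $z$, and we recover \cite[Theorem 3.1]{ST}. The case of an $F$-differentiable $K_z$ does occur, and it has to be excluded from the ``only if'' part of that theorem. For instance, let $X$ be the cube root of a Brownian motion, $F(x)=x$ and $z=0$. Then (b) holds and $K_0(x)=\exp(-\sqrt{2\alpha}\,|x|^3)$.
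\end{remark}

We turn to the extension of \eqref{ST}. Under (R), call an interior point $z$ \emph{balanced} if
\[
1-K(z,x)=O\big(1-K(x,z)\big)\qquad\text{as }x\to z,
\]
or equivalently if $\rho=O(v)$. By Theorem \ref{main}, this holds if and only if there is a gauge in which all excessive functions have finite one-sided derivatives at $z$, and on each side some of these derivatives are non-zero. So no weaker assumption allows a formula with non-trivial derivatives on both sides.

\begin{thm}\label{jump}
Assume {\rm(R)}, and let $z$ be balanced. There are constants $p_+,p_->0$ with the following property. Define the local scale
\[
S_z(x):=\begin{cases}\phantom{-}(1-K(x,z))/p_+,&x\ge z,\\ -(1-K(x,z))/p_-,&x\le z.\end{cases}
\]
Then every excessive $u$ has finite one-sided $S_z$-derivatives $u^\pm(z)$, and
\begin{equation}\label{formula}
u^-(z)-u^+(z)=a_z(u)-(\alpha m_z+k_z)\,u(z)+\int\big(u(y)-u(z)\big)\,J_z(dy),
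\end{equation}
where the integral converges absolutely. If $z$ is also ordinary, then $u$ is $S_z$-differentiable at $z$ if and only if $a_z(u)=0$.
\end{thm}
\begin{proof}
For $\phi\in\cV$ let $D_+\phi$ and $D_-\phi$ be the right and left limits of $\phi/v$ at $z$. They exist by Proposition \ref{ratio}. We claim that there are $p_\pm>0$ such that
\begin{equation}\label{pp}
\Lambda_0(\phi)=p_+D_+\phi+p_-D_-\phi,\qquad\phi\in\cV .
\end{equation}
If $D_+\phi=D_-\phi=0$, then $(|\phi|-\varepsilon v)^+$ vanishes near $z$ for each $\varepsilon>0$. Proposition \ref{key} gives $|\Lambda_0(\phi)|\le\varepsilon\Lambda_0(v)$, and so $\Lambda_0(\phi)=0$. Hence $\Lambda_0$ factors through the linear map $(D_+,D_-):\cV\to\R^2$. The range of this map contains the image $(1,1)$ of $v$, so it is either the diagonal or $\R^2$.

In the first case take $p_+=p_-=\Lambda_0(v)/2$, which is positive since $\Lambda_0(v)\ge\|v\|_z>0$. In the second case \eqref{pp} holds with unique real numbers $p_\pm$. Choose $\phi$ with $D_+\phi=1$ and $D_-\phi=0$. Then
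\[
p_+=\Lambda_0(|\phi|)\ge\|\phi\|_z\ge\liminf_{x\downarrow z}v(x)/\rho(x)>0 .
\]
Likewise $p_->0$, and the claim is proved.

Now take $\phi=u-u(z)$. Then $u^+(z)=p_+D_+\phi$ and $u^-(z)=-p_-D_-\phi$. Hence $u^-(z)-u^+(z)=J(\phi)-\Lambda(\phi)$. By \eqref{split} and \eqref{Lambda},
\[
\Lambda(\phi)=u(z)-a(u)-u(z)\big(1-a(1)\big)=a(1)u(z)-a(u).
\]
Lemma \ref{qJ}(ii) completes the proof.
\end{proof}

\begin{remark}
For a regular diffusion without killing, every interior point is balanced, $J_z=0$, $k_z=0$ and $m_z=G_\alpha(z,z)m(\{z\})$. Inserting $\psi_\alpha$ and $K_z$ in \eqref{formula} shows that $S_z\sim(S-S(z))/G_\alpha(z,z)$ at $z$. Thus \eqref{formula} reduces to \eqref{ST}.

In general, \eqref{formula} has the shape of Feller's boundary condition \cite{Fe}, which It\^o \cite{I} explained by decomposing the excursion measure. The point here is that, at a balanced point, two one-sided derivatives suffice to express it, however the process jumps near $z$.
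\end{remark}

Usually $K$ is not known explicitly. The next result requires only an estimate of it.

\begin{corollary}\label{lip}
Assume {\rm(R)}. Let $F$ be a gauge at an interior point $z$ such that $F=u_1-u_2$ near $z$, with $u_1,u_2$ excessive. All excessive functions have finite one-sided $F$-derivatives at $z$ if and only if $\rho(x)=O(|F(x)-F(z)|)$, and in that case $z$ is balanced. If, in addition to this bound, $z$ is ordinary and $a_z(u_1)=a_z(u_2)$, then there is $\gamma_z>0$ such that
\begin{equation}\label{gamma}
\frac{d^-u}{dF}(z)-\frac{d^+u}{dF}(z)=\gamma_z\,a_z(u)\qquad\text{for all excessive }u .
\end{equation}
\end{corollary}
\begin{proof}
The necessity follows from Theorem \ref{main} and \eqref{vrho}. Near $z$, the function $F-F(z)$ agrees with some $\phi\in\cV$. Suppose that $\rho\le C|\phi|$ there. By Corollary \ref{approx}(i), $|\phi|\le nv+\rho/(2C)$ near $z$ for some $n$. Hence $\rho\le2Cnv$, and $z$ is balanced. By Theorem \ref{jump}, $F$ has finite one-sided $S_z$-derivatives. They are positive, since $|\phi|\ge v/C$. Dividing by them gives the one-sided $F$-derivatives of any excessive function. Under the additional assumptions, \eqref{formula} applied to $u_1$ and $u_2$ gives $F^-(z)=F^+(z)$. Then \eqref{gamma} holds with $\gamma_z=1/F^+(z)$.
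\end{proof}

\section{Application to optimal stopping}

\subsection{Smooth fit}

Part (i) below extends \cite[Theorem 4.1]{ST}, for $\alpha>0$, to processes with jumps. It requires nothing about the shape of the stopping region. Part (ii) shows that the failure of smooth fit for sticky Brownian motion, studied in \cite{CM,ST}, is an instance of a general phenomenon.

\begin{thm}\label{fit}
Assume {\rm(R)}, let $z$ be an interior point, and let $V$ be given by \eqref{osp}.
\begin{itemize}
\item[\rm(i)] Let $F$ be a gauge at $z$ satisfying the equivalent conditions of Theorem \ref{atom}; if $z$ is balanced and ordinary, one may take $F=S_z$. If $V(z)=g(z)$ and $g$ is $F$-differentiable at $z$, then
\[
\frac{d^-V}{dF}(z)=\frac{d^+V}{dF}(z)=\frac{dg}{dF}(z).
\]
\item[\rm(ii)] If $z$ is balanced but not ordinary, there is a bounded continuous reward $g\ge0$, constant near $z$, such that $V(z)=g(z)$ and the $S_z$-derivatives satisfy $V^-(z)<0<V^+(z)$.
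\end{itemize}
\end{thm}
\begin{proof}
(i) Normalize $F(z)=0$. Since $V(z)<\infty$, the function $V$ is excessive. By \eqref{decomp} and condition (a), there is $b\in\R$ such that
\[
0\le V(x)-g(x)=b\,F(x)-a(V)\,v(x)+o(|F(x)|)\qquad\text{as }x\to z .
\]
Here $a(V)v\ge0$, and $F$ changes sign at $z$. This forces $b=0$, and then $V-g=o(|F|)$.

(ii) For $0<\varepsilon<1$, the excessive function $u:=K_z\wedge(1-\varepsilon)$ is constant near $z$. So \eqref{formula} gives
\[
a(u)=(\alpha m_z+k_z)(1-\varepsilon)+\int(v-\varepsilon)^+\,dJ_z ,
\]
which is positive for small $\varepsilon$. The excessive function $\tilde u:=u-a(u)K_z$ has no atom at $z$, and it equals $\tilde u(z)+a(u)v$ near $z$. Hence $\tilde u^-(z)<0<\tilde u^+(z)$.

By Lemma \ref{dynkin}, Corollary \ref{approx}(ii) and the bound $\rho=O(v)$, there is a finite set $B\not\ni z$ such that the bounded excessive function $h:=H_B\tilde u$ also satisfies $h^-(z)<0<h^+(z)$. Thus $h\ge h(z)$ on a neighbourhood $O$ of $z$ disjoint from $B$. Let $\chi:I\to[0,1]$ be continuous, supported in $O$ and equal to $1$ near $z$. Put
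\[
g:=\chi\,h(z)+(1-\chi)\,h .
\]
Then $g\le h$, so $V\le h$. Also $V\ge H_Bg=H_Bh=h$. Therefore $V=h$.
\end{proof}

\subsection{Example: Jump diffusions with measurable coefficients}

Let $I=\R$ and $\zeta=\infty$. Suppose that under each $\PP_x$ the Hunt process $X$ is a semimartingale whose differential characteristics are Borel functions $(b,c,N)$ of the state. The associated operator is
\[
Lf(x)=\tfrac12c(x)f''(x)+b(x)f'(x)+\int\big(f(x+h)-f(x)-f'(x)h\one_{\{|h|\le1\}}\big)N(x,dh).
\]
We assume that $b$, $c$ and $N(\cdot,\{|h|>1\})$ are bounded, that $c\ge c_0>0$, and that
\begin{equation}\label{omega}
\int_0^1\omega(r)\,dr<\infty,\qquad\text{where }\ \omega(r):=\sup_x\int_{|h|\le1}(|h|-r)^+N(x,dh).
\end{equation}
Condition \eqref{omega} holds, for instance, if all the measures $N(x,\cdot)$ are dominated by one L\'evy measure. We require neither continuity of the coefficients nor uniqueness for the martingale problem.

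\begin{proposition}\label{jd}
Under these assumptions {\rm(R)} holds, and every $z\in\R$ is balanced and ordinary. Every excessive $u$ has finite one-sided derivatives at $z$, and
\[
\frac{d^-u}{dx}(z)-\frac{d^+u}{dx}(z)=\gamma_z\,a_z(u)
\]
with $\gamma_z>0$ independent of $u$. Moreover, $V'(z)=g'(z)$ whenever $V(z)=g(z)$ and $g$ is differentiable at $z$.
\end{proposition}
\begin{proof}
We first estimate $K$ with a concave barrier of the kind used in coupling arguments. The function $\omega$ is finite and convex on $(0,\infty)$, hence continuous. Choose $M>1$ with
\[
\tfrac12c_0M\ge2+\sup|b|+\sup_xN(x,\{|h|>1\}).
\]
Define $r_0\in(0,1)$ by $M\int_0^{r_0}(1+\omega)=1$, and define $p$ by
\[
p(0)=0,\qquad p'(r)=\Big(1-M\int_0^r(1+\omega(s))\,ds\Big)^+ .
\]
Fix $y$ and let $\beta(x):=p(|x-y|)$. Then $0\le\beta\le1$, and $\beta(x)-|x-y|$ is concave. For $r:=|x-y|\in(0,r_0)$ this concavity gives
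\[
\beta(x+h)-\beta(x)-\beta'(x)h\le2(|h|-r)^+ .
\]
Therefore, for such $x$,
\[
L\beta(x)\le-\tfrac12c_0M(1+\omega(r))+|b(x)|+2\omega(r)+N(x,\{|h|>1\})\le-1 .
\]
Let $T_\varepsilon$ be the exit time from $D_\varepsilon:=\{x:\varepsilon<|x-y|<r_0-\varepsilon\}$. The function $\beta$ is a uniform limit of functions $\beta_n\in C_b^2$ which agree with it on $D_{\varepsilon/2}$. Jumps of size at least $\varepsilon/2$ have bounded intensity, so $L\beta_n\to L\beta$ uniformly on $D_\varepsilon$. It\^o's formula thus gives, for $x\in D_\varepsilon$,
\[
\E_x\big(\beta(X_{T_\varepsilon\wedge t})+T_\varepsilon\wedge t\big)\le\beta(x)\le|x-y| .
\]
Let $t\to\infty$ and $\varepsilon\downarrow0$, and put $T:=\lim T_\varepsilon$. By quasi-left continuity, $\E_x(\beta(X_T)+T)\le|x-y|$, and a.s. either $X_T=y$ or $\beta(X_T)=p(r_0)$. Hence, for $|x-y|<r_0$,
\[
1-K(x,y)\le\alpha\,\E_x(T)+\PP_x(X_T\ne y)\le\big(\alpha+1/p(r_0)\big)\,|x-y| .
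\]
So (R) holds, and $\rho(x)=O(|x-z|)$ at every $z$.

By the occupation density formula for semimartingales, $\int_0^\infty\one_{\{X_t=z\}}c(X_t)\,dt=0$ a.s. Thus $m_z=0$, and then $J_z=0$ by the compensation formula. As there is no killing, $z$ is ordinary and $a(1)=0$.

Take $f\in C_b^2$ with $f(x)=x$ near $z$, and let $U$ be the $\alpha$-resolvent of $X$. Then $f=Uh_1-Uh_2$, where $h_1$ and $h_2$ are the positive and negative parts of the bounded function $\alpha f-Lf$. The functions $Uh_i$ and $U(\sup h_i-h_i)$ are excessive, and their sum is constant. Hence $a(Uh_i)=0$. Corollary \ref{lip} and Theorem \ref{fit}(i) now apply with $F(x)=x$.
\end{proof}

\subsection{Example: L\'evy processes}

Let $X$ be a real L\'evy process with characteristic exponent $\Psi$. Its generator is $L$ with constant $(b,c,N)$, and now $c=0$ is allowed. We recall the following from Bertoin \cite[Section II.5]{B}. Condition (R) holds exactly when $0$ is regular for itself and $X$ is neither constant nor compound Poisson. In this case the $\alpha$-resolvent has a continuous density $G$, we have $K(x,y)=G(y-x)/G(0)$, and
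\begin{equation}\label{fourier}
\Theta(x):=2G(0)-G(x)-G(-x)=\frac1\pi\int_\R(1-\cos\lambda x)\,\mathrm{Re}\,\frac1{\alpha+\Psi(\lambda)}\,d\lambda .
\end{equation}
The Riesz atom is then $\sigma_u(\{z\})=a_z(u)/G(0)$. The behaviour of $G$ and of related kernels at the origin has been studied before, see, e.g., \cite{Y,YZ}. The next result concerns all excessive functions.

\begin{proposition}\label{levy}
{\rm(i)} All excessive functions of a real L\'evy process are finite and have finite one-sided derivatives everywhere if and only if $c>0$. In this case
\[
\frac{d^-u}{dx}(z)-\frac{d^+u}{dx}(z)=\frac2c\,\sigma_u(\{z\}).
\]
{\rm(ii)} Suppose that $c=0$ and {\rm(R)} holds. Then $\Theta(x)/|x|\to\infty$ as $x\to0$, and for every excessive $u$ and every $z$,
\begin{equation}\label{expansion}
u(z+x)=u(z)-\sigma_u(\{z\})\big(G(0)-G(-x)\big)+o(\Theta(x)).
\end{equation}
In the gauge $F(z+x)=\mathrm{sgn}(x)\Theta(x)$, the function $u$ is differentiable at $z$ if and only if $\sigma_u(\{z\})=0$, and its derivative is then zero.
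\end{proposition}
\begin{proof}
We begin with (ii), taking $z=0$. Since $1-K(0,x)=v(-x)$, we have $\rho(x)\sim\Theta(x)/G(0)$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$, and put $\chi_\varepsilon:=\chi(\cdot/\varepsilon)$. Then
\[
\chi_\varepsilon(x)=G(0)\int K(x,y)\,(\alpha-L)\chi_\varepsilon(y)\,dy .
\]
By \eqref{harnack} and \eqref{vrho}, $|K(x,y)-K(0,y)|\le\rho(x)$. Comparing $x=0$ with $x=\pm\varepsilon$ therefore gives
\[
1\le G(0)\,\rho(\pm\varepsilon)\,\|(\alpha-L)\chi_\varepsilon\|_{L^1} .
\]
The $L^1$ norm of $\chi_\varepsilon(\cdot+h)-\chi_\varepsilon-h\chi_\varepsilon'$ is at most $C\min(h^2/\varepsilon,|h|)$. Since $c=0$,
\[
\varepsilon\,\|(\alpha-L)\chi_\varepsilon\|_{L^1}\le C\varepsilon+C\int_{|h|\le1}\min(h^2,\varepsilon|h|)\,N(dh)\to0 .
\]
Hence $\rho(x)/|x|\to\infty$.

Suppose that $a(u)=0$. Convolving $u$ with smooth probability densities whose supports shrink to $0$ gives smooth functions $u_n\to u$. They are excessive by translation invariance, and $\|u_n\|_0=0$ by what was just shown. Corollary \ref{approx}(ii) yields $\|u\|_0=0$. Together with \eqref{decomp}, this proves \eqref{expansion}. It follows that
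\[
\frac{2u(0)-u(x)-u(-x)}{\Theta(x)}\to\sigma_u(\{0\}),
\]
whereas $F$-differentiability would make this limit zero. This proves (ii).

For (i), suppose that the one-sided derivatives exist. Theorem \ref{main} gives (R) and $\rho(x)=O(|x|)$, so $c>0$ by (ii). Conversely, if $c>0$, then Proposition \ref{jd} applies. Taking $u=K_z$ there gives $\gamma_zG(0)=\lim_{x\downarrow0}\Theta(x)/x$. This limit equals $2/c$ by \eqref{fourier} and dominated convergence, because $|\alpha+\Psi(\lambda)|\ge c\lambda^2/2$ and $\Psi(\lambda)\sim c\lambda^2/2$ as $|\lambda|\to\infty$.
\end{proof}

\begin{remark}
The bound on $1-K(z,x)$ cannot be omitted from the one-sided form of Theorem \ref{main}. Let $X$ be a stable process of index in $(1,2)$ without positive jumps. For $x\le z$ we have $K(x,z)=e^{-\Phi(z-x)}$ with some $\Phi>0$, so $K_z$ has a finite non-zero left derivative at $z$. However, $\rho(x)/|x-z|\to\infty$ by Proposition \ref{levy}. Thus some excessive function has no finite left derivative at $z$, and no point is balanced.

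Note also that in case (ii) of Proposition \ref{levy}, Theorem \ref{fit} gives smooth fit in the gauge $F$ only. This is weaker than smooth fit in the usual sense.
\end{remark}

\end{document}
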